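# The Optimal Leading Term in Empirical Hypothesis Space Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-based regularization bounds the generalization error in terms of the variance $V^*$ of the loss at the optimum. In dimension $d$ the standard bound is $O(\sqrt{V^*d\log n/n})$. For locally quadratic risks, Yabe and Maehara replaced its leading term by the dimension-free $\sqrt{8V^*\log n/n}$, with constants that deteriorate as the risk becomes flat. This paper determines the best bound of this shape that holds at every curvature. At fixed confidence, its leading term is $\sqrt{2V^*\log\log n/n}$, and both the iterated logarithm and the constant $2$ are exact. The bound is attained by thinning the hypothesis space to short lists. In contrast, no choice of regularization scale improves on the order $\sqrt{V^*d\log n/n}$. We also determine the optimal dependence on the dimension, the confidence, and the condition number, as well as the exact leading term in expectation.

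## 1 Introduction

A learner should do well when the loss of the best hypothesis fluctuates little. Variance-based regularization pursues this goal by solving

$$h_\lambda(x^n)\in\operatorname*{argmin}_{h\in\mathcal H}\ L(h;x^n)+\frac{\lambda}{\sqrt n}\sqrt{V_n(h;x^n)},\tag{1}$$

where $L$ and $V_n$ are the sample mean and sample variance of the loss. For Lipschitz losses on a bounded set $\mathcal H\subseteq\mathbf R^d$, the scale $\lambda$ of Maurer and Pontil [9] gives a generalization error of $O(\sqrt{V^*d\log n/n}+d\log n/n)$.

Yabe and Maehara [15] calculate a smaller scale from an empirically reduced hypothesis space. For a locally quadratic true risk, they prove the bound

$$\sqrt{\frac{8V^*\log(cn/\delta)}{n}}+O\left(\sqrt{\frac{\log n}{n^{1+2/d}}}\right)\tag{2}$$

with probability at least $1-\delta$. Thus $d$ no longer multiplies $\log n$.

How far can (2) be improved? For one fixed problem, unregularized empirical risk minimization already has error $O_P(1/n)$ [13, Theorem 5.52]. The variance term in (2) therefore matters only for risks that are flat relative to the sample size. However, $c$ grows like $a^{-d/2}$ as the curvature $a$ decreases, so the factor $d\log n$ returns when $a$ is polynomially small. We accordingly ask for the best bound of the shape (2) that is uniform in the curvature, as the bound of [9] is.

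**Our contribution.** We allow arbitrary curvature and bound only the condition number $\kappa$ of the locally quadratic condition. With a remainder $n^{-1/2-\beta}$, for any fixed $\beta\in(0,1/2)$, the optimal leading term is

$$\Lambda\sqrt{\frac{V^*}{n}},\qquad \Lambda:=\sqrt{2\log\frac{\kappa^{d/2}\log n}{\delta}}+\sqrt{2\log\frac1\delta}.\tag{3}$$

Our upper and lower bounds agree up to a constant factor, and up to a factor $1+o(1)$ whenever $d=o(\Lambda^2)$. In comparison with (2), we find the following.

- At fixed confidence, $8\log n$ can be lowered to $2\log\log n$ and no further.
- The constant $8$ in front of $\log(1/\delta)$ is optimal.
- No rule for selecting $\lambda$ in (1) attains (3). There are exactly quadratic risks on which all scales simultaneously have error $\Omega(\sqrt{V^*d\log n/n})$.
- In expectation, the factor $\log n$ is necessary, and the exact leading term is $\sqrt{2\beta V^*\log n/n}$.

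The algorithm attaining (3) does not know the curvature, $\kappa$, or $V^*$.

**Related studies.** Namkoong and Duchi [10] and Xu and Zeevi [14] derive variance-dependent bounds from localized complexities. For parametric classes, the leading term in [14] is of order $\sqrt{V^*d\log(1/V^*)/n}$, in which the dimension still multiplies a logarithm. Our algorithm draws on the use of local nets by Le Cam [7] and Birgé [1], and on hierarchical search in bandit optimization [3]. Its first step is a reduction of the kind used in [15].

Adaptation is known to cost an iterated logarithm in testing [12] and a logarithm in pointwise estimation [8, 2], and our lower bounds follow these ideas. The closest lower bounds in learning are those of Carmon and Hinder [4], for an unknown distance to the optimum in stochastic convex optimization. Their iterated logarithm concerns gradient queries, and Lawrence et al. [6] showed that it disappears when whole sample functions are visible. The one proved here concerns an unknown variance and persists under such full access.

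## 2 Preliminary

### 2.1 Risk minimization problem

A problem consists of a hypothesis space $\mathcal H$, a loss $\ell$, and a distribution $\mathcal P$. An algorithm, possibly randomized, knows $\mathcal H$ and $\ell$, receives $X^n\sim\mathcal P^n$, and outputs $\hat h\in\mathcal H$.

Let $L^*(h)$ and $\sigma(h)$ be the mean and standard deviation of $\ell(h,X)$. The generalization error is $\mathcal E(h):=L^*(h)-L^*_{\min}$, and $\mathcal H(\gamma):=\{h\in\mathcal H\mid\mathcal E(h)\le\gamma\}$. We write $B(z,r)$ for a closed Euclidean ball.

**Assumption 1.**

(i) $\mathcal H\subseteq B(0,1)\subset\mathbf R^d$, and $\ell$ takes values in $[0,1]$.

(ii) Every $\ell(\cdot,x)$ is $c_\ell$-Lipschitz on $\mathcal H$, for a known $c_\ell\ge1$.

(iii) $L^*$ is *locally quadratic* in the sense of [15]. That is, it has a unique minimizer $h^*$, and there are $a,b>0$ and $\gamma_0\in(0,1]$ such that, for all $\gamma\le\gamma_0$ and $h,h'\in\mathcal H(\gamma)$,

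$$\mathcal E(h)\ge a\|h-h^*\|^2,\qquad|\mathcal E(h)-\mathcal E(h')|\le b\sqrt\gamma\,\|h-h'\|.$$

We put $V^*:=\sigma(h^*)^2$ and call $b^2/a$ the *condition number*. The second inequality in (iii) holds whenever $\sqrt{\mathcal E}$ is $(b/2)$-Lipschitz, so the exact quadratic $a\|h-h^*\|^2$ has condition number $4$. Taking $h'=h^*$ and $\gamma=\mathcal E(h)$ gives

$$a\|h-h^*\|^2\le\mathcal E(h)\le b^2\|h-h^*\|^2\qquad\text{for }h\in\mathcal H(\gamma_0).\tag{4}$$

### 2.2 Existing study: empirical hypothesis space reduction

**Theorem 2** ([15, Corollary 11]). *Suppose that Assumption 1 holds and that the losses have bounded first and second derivatives. There is a data-dependent scale $\lambda$ such that, for all sufficiently large $n$, $\mathcal E(h_\lambda(X^n))$ is at most (2) with probability at least $1-\delta$. Here $c=2(4dc'/a)^{d/2}$, where $c'$ depends on $\mathcal H$, $c_\ell$, and $\delta$.*

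Our upper bounds do not use differentiability. Our lower bounds use only $\mathcal H=B(0,1)$ and $C^2$ losses whose gradients and Hessians have norm at most $1$ on $\mathcal H$. Both therefore apply under the assumptions of Theorem 2.

## 3 Main Results

### 3.1 Terminology

We fix $\beta\in(0,1/2)$ throughout. Let $\mathcal Q(d,\kappa)$ be the class of problems satisfying Assumption 1 with $c_\ell=\gamma_0=1$ and $b^2/a\le\kappa$. There is no lower bound on $a$.

**Definition 3.** A number $C\ge0$ is an *attainable coefficient* if some algorithm satisfies, on every problem in $\mathcal Q(d,\kappa)$,

$$\mathcal E(\hat h)\le C\sqrt{\frac{V^*}{n}}+n^{-1/2-\beta}\tag{5}$$

with probability at least $1-\delta$. The infimum of the attainable coefficients is denoted by $C_n^*$. We define $C_n^{\mathrm E}$ in the same way, requiring (5) for $\mathrm E[\mathcal E(\hat h)]$ instead.

For $\beta<1/d$, the remainder permitted in (5) is of larger order than the one in (2).

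### 3.2 Example in which every regularization scale fails

**Proposition 4.** *Fix $d$. There is a sequence of problems in $\mathcal Q(d,4)$ such that, with probability tending to one, every minimizer in (1), for every $\lambda\ge0$, satisfies*

$$\mathcal E(h_\lambda(X^n))>\frac1{12}\sqrt{\frac{\beta V^*d\log n}{n}}+n^{-1/2-\beta}.$$

This covers the algorithm of [15], and even a scale chosen with knowledge of $\mathcal P$. It is consistent with Theorem 2, because $\log c$ is of order $d\log n$ in the example.

As in the overfitting examples of [11], the example contains many bad hypotheses with independent losses. Here they have the same variance as $h^*$, so the penalty cannot remove them. A successful reduction must also thin out the region that it retains.

### 3.3 Reduction by thinning

Let $\delta\in(0,1/2]$ and $\varepsilon\in(0,1/10]$, with $\varepsilon n\ge2$. Split the sample into three blocks of sizes $m$, $m$, and $n':=n-2m$, where $m:=\lceil\varepsilon n\rceil$. Let $L_1,L_2,L_3$ be their empirical risks, and let $V_1$ be the unbiased sample variance on the first block. Define

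$$T:=\lceil\log_2(c_\ell n)\rceil,\qquad K:=\log\frac{16(3c_\ell n)^d}{\delta},\qquad\Delta:=3\sqrt{\frac Km},$$

and, for $i,j\in\{1,\dots,T\}$,

$$M_i:=\left(\frac{100\cdot2^i}{\varepsilon}\right)^d,\qquad\Gamma_i:=\log\frac{8i(i+1)TM_i}{\delta},\qquad w_{ij}:=2^j\Delta\sqrt{\frac{2\Gamma_i}{m}}+\frac{\Gamma_i}{3m}.$$

The index $i$ represents the guess $4^i$ for the condition number, and $j$ represents the guess $2^j\Delta$ for $\sqrt{V^*}$. A set is *$r$-separated* if its points are more than $r$ apart. Let $\pi$ map each $h$ to a nearest point of a fixed maximal $1/(c_\ell n)$-separated subset of $\mathcal H$.

**Algorithm 1** (Optimization of a hypothesis with reduction by thinning).

1. *Estimate the variances and reduce.* Set
$$s(h):=\Delta\left(\left\lceil\sqrt{V_1(\pi h)}/\Delta\right\rceil+1\right),$$
$$\mathcal G:=\Big\{h\in\mathcal H\ \Big|\ L_1(\pi h)\le\min_{h'}L_1(\pi h')+2\Delta\Big\},\qquad S_j:=\{h\in\mathcal G\mid s(h)\le2^j\Delta\}.$$
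For each $i,j$ and $0\le t<T$, choose a maximal $2^{-i-t-4}$-separated subset $N_{ijt}$ of $S_j$.

2. *Shrink.* For each $i,j$ with $S_j\neq\emptyset$, start from $z=0$ and $r=1$, and repeat the following for $t=0,\dots,T-1$.
   - The candidates are the points of $N_{ijt}\cap B(z,2r)$. Let $e$ minimize $L_2$ among them.
   - If some candidate $h$ has $L_2(h)\le L_2(e)+2w_{ij}$ and $\|h-e\|>r/4$, stop.
   - Otherwise, replace $(z,r)$ by $(e,r/2)$.

3. *Thin.* Cover the final ball $B(z,r)$ of the pair $(i,j)$ by at most $M_i$ cells of diameter at most $\varepsilon2^{-i}r/20$. From each cell meeting $S_j$, keep one point of $S_j$ with the smallest value of $s$. Let $\mathcal F_i$ be the set of points kept, over all $j$.

4. *Select.* Output the $\hat h$ of a pair $(i,\hat h)$, with $\hat h\in\mathcal F_i$, that minimizes
$$U(i,h):=L_3(h)+s(h)\sqrt{\frac{2\Gamma_i}{n'}}+\frac{\Gamma_i}{3n'}.$$

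**Remark 5.** Step 2 stops when two distant hypotheses cannot be distinguished. This certifies that the risk is flat on the current ball, without estimating $a$. A single resolution then suffices for each variance level, so $|\mathcal F_i|\le TM_i$. Step 1 has finitely many possible outcomes, so fixed tie-breaking rules make all choices measurable. We study sample complexity only and make no claim of computational efficiency.

### 3.4 Theoretical analysis of the optimal leading term

We first state a finite-sample upper bound.

**Theorem 6.** *Suppose that Assumption 1 holds with $\gamma_0\ge\min\{4\Delta,1\}$ and $b^2/a\le4^i$ for some $i\in\{1,\dots,T\}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\mathcal E(\hat h)\le(1+3\varepsilon)\left(\sqrt{2\Gamma_i}+\sqrt{2\log\frac4\delta}\right)\sqrt{\frac{V^*}{n}}+\frac{34\sqrt{\Gamma_iK/\varepsilon}+2\Gamma_i}{n}.$$

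The condition on $\gamma_0$ corresponds to the requirement of large $n$ in Theorem 2. For a fixed problem and fixed $\delta,\varepsilon$, we have $\Gamma_i=\log\log n+O(1)$ and $K=O(\log n)$, so both terms of (2) are improved.

In the next two statements, $n\to\infty$ and the parameters may vary with $n$, subject to

$$\kappa\ge\kappa_1,\qquad\delta\le1/2,\qquad\max\{d,\kappa,\log(1/\delta)\}=n^{o(1)}.\tag{6}$$

Here $\kappa_1>4$ is an arbitrary constant, so the risks may be arbitrarily close to exact quadratics.

**Theorem 7.** *Let $\kappa_0:=73728$ and $M:=\lceil(\kappa/\kappa_0)^{d/2}\rceil$. Under (6),*

$$C_n^*\ge(1-o(1))\left(\sqrt{2\log\frac{M\log n}{\delta}}+\sqrt{2\log\frac1\delta}\right).$$

*Moreover, $C_n^*\ge\sqrt d/33$ for all large $n$.*

The construction places $M$ possible optima at each of $(\log n)^{1-o(1)}$ nested scales. The algorithm must reject all of them when the origin is optimal, and must recognize each of them when it is optimal. These two requirements produce the two square roots.

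**Corollary 8.** *Under (6), $C_n^*=\Theta(\Lambda)$. If also $d=o(\Lambda^2)$, then $C_n^*=(1+o(1))\Lambda$. In particular:*

*(i) For fixed $d,\kappa,\delta$, we have $C_n^*\sim\sqrt{2\log\log n}$.*

*(ii) If $d\log\kappa+\log\log n=o(\log(1/\delta))$, we have $C_n^*\sim\sqrt{8\log(1/\delta)}$.*

In expectation, the order $\sqrt{V^*\log n/n}$ found in [15] is the correct one.

**Theorem 9.** *For fixed $d$ and $\kappa>4$, we have $C_n^{\mathrm E}\sim\sqrt{2\beta\log n}$.*

## A Proofs

### A.1 Auxiliary facts

We use the inequalities of Hoeffding and Bennett and the concentration of the sample variance, in the following forms.

**Lemma 10** ([9, Theorems 1, 3, and 10]). *Take $m\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$, standard deviation $\sigma$, sample mean $\bar Z$, and unbiased sample variance $V$. For $t>0$ and either choice of sign, each of the following fails with probability at most $e^{-t}$:*

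$$\pm(\bar Z-\mu)\le\sqrt{\frac{t}{2m}},\qquad\pm(\bar Z-\mu)\le\sigma\sqrt{\frac{2t}{m}}+\frac{t}{3m},\qquad\pm(\sqrt V-\sigma)\le\sqrt{\frac{2t}{m-1}}.$$

For a vector $p$, let $P_p$ be the law of $n$ independent copies of a vector of independent signs with mean $p$, together with the algorithm's own randomness.

**Lemma 11.** *Suppose that all coordinates of $p$ and $p'$ lie in $[-\omega,\omega]$, where $\omega<1$. Let $u:=\sqrt n\|p-p'\|/(1-\omega^2)$. For every event $A$ and $t>0$,*

$$P_{p'}(A)\le t^{-2}+e^{u^2/2+tu}P_p(A).$$

*In particular, $P_{p'}(A)\ge1/2$ implies $P_p(A)>e^{-(u+2)^2/2}$.*

*Proof.* For a single sign, the divergence $\mathrm{KL}(p'\|p)$ and its derivative in $p'$ vanish at $p'=p$, and its second derivative is $1/(1-p'^2)$. The log-likelihood ratio is affine in the sign, with slope $\operatorname{artanh}p'-\operatorname{artanh}p$. Summing over signs, $\log(dP_{p'}/dP_p)$ has mean at most $u^2/2$ and variance at most $u^2$ under $P_{p'}$. Chebyshev's inequality gives the first claim. For the second, take $t=2$ and use $1/4>e^{-2}$. ∎

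By comparison of volumes, an $r$-separated subset of a ball of radius $R$ has at most $(1+2R/r)^d$ points. A maximal $r$-separated subset of a set covers that set within distance $r$. If the set is the whole ball, it therefore has at least $(R/r)^d$ points. These facts also provide the cells in Step 3.

We use the bump $\chi(y):=(1-\|y\|^2)_+^3$. It is $C^2$ and satisfies

$$\|\nabla^2\chi\|\le6,\qquad\|\nabla\chi(y)\|\le6\|y\|,\qquad1-\chi(y)\ge\min\{\|y\|^2,1\}.$$

Each loss constructed below satisfies $|\ell-1/2|\le1/2$ on $B(0,2)$. Multiplying $\ell-1/2$ by a smooth cutoff extends it from $\mathcal H=B(0,1)$ to a $[0,1]$-valued $C^2$ loss on $\mathbf R^d$, as required in [15].

### A.2 Proof of Proposition 4

Let $n$ be large, and put

$$r:=n^{-\beta/2},\quad N:=\lceil(16r)^{-d}\rceil,\quad u:=\sqrt{\log N},\quad\sigma_0:=\frac{r^2}{100},\quad a:=\frac{\sigma_0u}{2\sqrt n}.$$

Choose $2r$-separated points $z_1,\dots,z_N\in B(\tfrac78e_1,\tfrac18)$. With independent uniform signs $x_0,\dots,x_N$, define

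$$\ell(h,x):=\frac12+a\|h\|^2+\sigma_0x_0+\sigma_0\sum_{k=1}^N(x_k-x_0)\,\chi\Big(\frac{h-z_k}{r}\Big).$$

The bumps have disjoint supports and vanish on $B(0,1/2)$. The Hessian has norm at most $2a+12/100\le1/5$, and the gradient vanishes at $0$. Since $L^*(h)=1/2+a\|h\|^2$, the problem lies in $\mathcal Q(d,4)$, with $V^*=\sigma_0^2$.

Let $\bar x_k$ be the sample mean of coordinate $k$. Since $u\to\infty$ and $u=O(\sqrt{\log n})$, the moderate deviation estimate for the binomial distribution gives

$$\Pr(\sqrt n\,\bar x_k\le-u)=e^{-(1+o(1))u^2/2}=N^{-1/2+o(1)}.$$

Hence, with probability tending to one, some $k\ge1$ has $\sqrt n\,\bar x_k\le-u$, while $\sqrt n|\bar x_0|<u/2$.

On this event, every $h\in B(0,1/2)$ satisfies

$$L(z_k;x^n)\le\frac12-\frac{\sigma_0u}{2\sqrt n}<L(h;x^n).$$

The sample variances at $z_k$ and $h$ are $\frac n{n-1}\sigma_0^2(1-\bar x_k^2)$ and $\frac n{n-1}\sigma_0^2(1-\bar x_0^2)$, and the former is smaller. So, for every $\lambda\ge0$, all minimizers lie outside $B(0,1/2)$. Their error exceeds $a/4=\sigma_0u/(8\sqrt n)$.

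The claim follows because $u\sim\sqrt{\beta d\log n/2}$, $8\sqrt2<12$, and $n^{-1/2-\beta}=100\sigma_0/\sqrt n$. ∎

### A.3 Proof of Theorem 6

We first show that the reduction retains a good substitute for $h^*$.

**Lemma 12.** *Under the assumptions of Theorem 6, the following holds with probability at least $1-\delta/2$ over the first two blocks. We have $\sigma\le s\le\sigma+3\Delta$ on $\mathcal H$, and some $g\in\mathcal F_i$ satisfies*

$$s(g)\le s(h^*),\qquad\mathcal E(g)\le\varepsilon s(h^*)\sqrt{\frac{2\Gamma_i}{n}}+\frac{\Gamma_i}{n}.$$

*Proof.* **Step 1.** The range of $\pi$ has at most $(3c_\ell n)^d$ points. Replacing $h$ by $\pi h$ changes $L^*$ and $\sigma$ by at most $1/n$. Since $\Delta\ge\sqrt{2K/(m-1)}+1/n$, Lemma 10 gives, with probability at least $1-\delta/4$,

$$|L_1(\pi h)-L^*(h)|\le\Delta,\qquad\big|\sqrt{V_1(\pi h)}-\sigma(h)\big|\le\Delta\qquad\text{for all }h\in\mathcal H.$$

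Condition on such a first block. Then $\sigma\le s\le\sigma+3\Delta$ and $h^*\in\mathcal G\subseteq\mathcal H(4\Delta)$. As $\mathcal E\le1$ everywhere, (4) holds on $\mathcal G$.

Since $\Delta\le s\le2^T\Delta$, there is a smallest $j\in\{1,\dots,T\}$ with $h^*\in S_j$, and it satisfies $2^j\Delta\le2s(h^*)$. We consider only this pair $(i,j)$ and write $w:=w_{ij}$.

**Step 2.** Each set $N_{ijt}\cap B(h^*,3\cdot2^{-t})$ is independent of the second block and has at most $(1+96\cdot2^i)^d\le M_i$ points. By Bennett's inequality, $|L_2-L^*|\le w$ on all these sets, except with probability $2TM_ie^{-\Gamma_i}\le\delta/4$. Assume that this event holds.

We show by induction that $h^*\in B(z,r)$ throughout. This is true initially. If it is true in round $t$, where $r=2^{-t}$, then all candidates lie in $B(h^*,3r)$ and thus satisfy $|L_2-L^*|\le w$. Some candidate $f$ lies within $2^{-i}r/16$ of $h^*$, and (4) gives $\mathcal E(f)\le ar^2/256$.

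If $\|e-h^*\|>r/2$, then $\mathcal E(e)\ge\mathcal E(f)$. Hence $L_2(f)\le L_2(e)+2w$ and $\|f-e\|>r/4$, and the loop stops. Therefore $\|e-h^*\|\le r/2$ whenever the loop continues, which completes the induction.

Suppose that the loop stops because of a candidate $h$. One of $h$ and $e$ is more than $r/8$ from $h^*$, and its empirical risk is at most $L_2(f)+2w$. It follows that $ar^2/64\le ar^2/256+4w$, so

$$ar^2\le342w.\tag{7}$$

**Step 3.** Let $g$ be the point kept from a cell containing $h^*$. Then $s(g)\le s(h^*)$. If the loop never stopped, $\mathcal E(g)\le c_\ell2^{-T}\le1/n$. Otherwise, (4) and (7) give

$$\mathcal E(g)\le\frac{\varepsilon^2ar^2}{400}\le\varepsilon^2w\le2\varepsilon^{3/2}s(h^*)\sqrt{\frac{2\Gamma_i}{n}}+\frac{\varepsilon\Gamma_i}{3n}.$$

Both cases imply the claim, since $2\sqrt\varepsilon\le1\le\Gamma_i$. ∎

*Proof of Theorem 6.* Condition on the event of Lemma 12. By Bennett's inequality, $L^*(h)\le U(i',h)$ for all $i'$ and all $h\in\mathcal F_{i'}$, except with probability

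$$\sum_{i'}TM_{i'}e^{-\Gamma_{i'}}\le\delta/8.$$

Except with probability $\delta/4$, we also have

$$L_3(g)\le L^*(g)+s(g)\sqrt{\frac{2\log(4/\delta)}{n'}}+\frac{\Gamma_i}{3n'}.$$

Put $\mu:=\sqrt{2\Gamma_i}+\sqrt{2\log(4/\delta)}$. Since $L^*(\hat h)\le U(i,g)$,

$$\mathcal E(\hat h)\le\mathcal E(g)+\frac{\mu s(h^*)}{\sqrt{n'}}+\frac{2\Gamma_i}{3n'}\le(1+3\varepsilon)\frac{\mu s(h^*)}{\sqrt n}+\frac{2\Gamma_i}{n}.$$

The second inequality uses $n'\ge(1-3\varepsilon)n$ and $(1-3\varepsilon)^{-1/2}\le1+2\varepsilon$. It remains to substitute $s(h^*)\le\sqrt{V^*}+9\sqrt{K/(\varepsilon n)}$ and to use $\mu\le2\sqrt{2\Gamma_i}$ in the remainder. ∎

### A.4 Proof of Theorem 7

We first construct locally quadratic profiles that are constant near the origin.

**Lemma 13.** *There are $\eta\in(0,1/24]$ and $C_1\ge1$, depending only on $\kappa_1$, with the following property. For every $d$ and $\kappa\ge\kappa_1$, there are points $v_1,\dots,v_M\in B(0,1)$ and $C^2$ functions $Q,\phi_1,\dots,\phi_M$ on $\mathbf R^d$ such that, with $F_k:=1+Q+\phi_k$:*

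*(a) $Q$ and all $\phi_k$ vanish on $B(0,\eta)$. The Hessians of $Q$ and of every signed sum $\sum_k\pm\phi_k$ have norm at most $C_1\kappa$. For $\|y\|\ge1$, we have $|Q(y)|+\sum_k|\phi_k(y)|\le3\|y\|^2$.*

*(b) $Q(v_k)=0$, $\phi_k(v_k)=-1$, and $\phi_l(v_k)=0$ for $l\ne k$.*

*(c) $F_k(y)\ge a_0\|y-v_k\|^2$ and $\sqrt{F_k}$ is $(b_0/2)$-Lipschitz, where $b_0^2/a_0\le\kappa$.*

*(d) The sets $\{F_k<1\}$ are disjoint and lie in $\{\eta<\|y\|<2\}$.*

*Proof.* Choose $\eta\le1/24$ with $4(1+8\eta)^2/(1-4\eta)^2\le\kappa_1$.

*Case $\kappa\le\kappa_0$.* Here $M=1$. Take a smooth $\psi$ on $[0,\infty)$ with $\psi=0$ on $[0,\eta]$, $\psi(t)=t$ for $t\ge1/2$, $t-2\eta\le\psi(t)\le t$, and $0\le\psi'\le1+8\eta$. It is obtained by mollifying the piecewise linear function that leaves zero at $3\eta/2$ and joins the identity at $1/4$. Set

$$\Psi(y):=\psi(\|y\|)\frac{y}{\|y\|},\qquad Q:=0,\qquad v_1:=e_1,\qquad\phi_1(y):=\|\Psi(y)-e_1\|^2-1,$$

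with $\Psi(0):=0$. The map $\Psi$ is $(1+8\eta)$-Lipschitz. It moves points by at most $2\eta$, and only where $\|y-e_1\|\ge1/2$. Thus (c) holds with $a_0=(1-4\eta)^2$ and $b_0=2(1+8\eta)$. The other properties follow directly from the formula.

*Case $\kappa>\kappa_0$.* Put $\rho:=\sqrt{288/\kappa}<1/16$, so that $M=\lceil(16\rho)^{-d}\rceil$. Choose $2\rho$-separated points $v_1,\dots,v_M\in B(e_1/2,1/8)$. Set

$$\phi_k(y):=-\chi\Big(\frac{y-v_k}{\rho}\Big),\qquad Q(y):=\frac{(\|y\|^2-1)_+^3}{\|y\|^4},$$

with $Q(0):=0$. The bumps have disjoint supports in $\{1/4<\|y\|<1\}$, where $Q=0$. Direct calculation gives

$$(\|y\|^2-3)_+\le Q(y)\le\|y\|^2,\qquad\|\nabla Q(y)\|\le2\|y\|,\qquad\|\nabla^2Q\|\le6.$$

This proves (a), (b), and (d).

On $B(v_k,\rho)$, the bounds on $\chi$ give $F_k\ge\|y-v_k\|^2/\rho^2$ and $\|\nabla F_k\|\le(6/\rho)\sqrt{F_k}$. Outside this ball,

$$F_k\ge\max\{1,\|y\|^2-2\}\ge\frac{\|y-v_k\|^2}{8},\qquad\|\nabla F_k\|\le2\sqrt{3F_k}.$$

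So (c) holds with $a_0=1/8$ and $b_0=6/\rho$. ∎

**The loss.** Let $n$ be large, and put

$$q:=\log n,\qquad r_j:=q^{-j},\qquad J:=\Big\lfloor\frac{\beta\log n}{4\log q}\Big\rfloor-1,\qquad\alpha:=\frac1{4C_1\kappa}.$$

Then $q\ge2/\eta$ and $\log J\sim\log\log n$. By (6),

$$\alpha r_{J+1}^3\ge\alpha n^{-3\beta/4}\ge n^{-\beta}.\tag{8}$$

A sample consists of signs $x_0$ and $x_{jk}$, for $1\le j\le J$ and $0\le k\le M$. Define

$$\ell(h,x):=\frac12+\alpha x_0r_{J+1}\|h\|^2+\alpha\sum_{j=1}^Jr_j^3\left[\sqrt q\,x_{j0}\,Q\Big(\frac h{r_j}\Big)+\sum_{k=1}^Mx_{jk}\,\phi_k\Big(\frac h{r_j}\Big)\right].$$

By (a), the Hessian has norm at most $2\alpha r_{J+1}+(\sqrt q+1)/(4(q-1))\le1/4$. Also, $\ell(0,x)=1/2$ and $\nabla\ell(0,x)=0$. The required bounds on the loss and its gradient follow.

**The distributions.** All signs are independent, and their means are zero unless specified. Let $1\le\tau=n^{o(1)}$.

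- Under $P_0$, the sign $x_0$ has mean $1/\sqrt n$.
- Under $P_{jk}$, for $k\ge1$, the sign $x_{jk}$ has mean $\tau/\sqrt n$ and $x_{j0}$ has mean $\tau/\sqrt{qn}$.

Let $W_{jk}:=\{h\mid F_k(h/r_j)<1\}$. These $JM$ sets are disjoint, by (d) and $q\ge2/\eta$.

Under $P_0$, we have $\mathcal E(h)=\alpha r_{J+1}\|h\|^2/\sqrt n$. The problem lies in $\mathcal Q(d,4)$, and

$$V^*=0,\qquad\mathcal E(h)>\frac{\alpha r_{J+1}^3}{\sqrt n}\quad\text{on every }W_{jk}.\tag{9}$$

Under $P_{jk}$, we have $\mathcal E(h)=\alpha r_j^3\tau F_k(h/r_j)/\sqrt n$. Rescaling preserves the condition number, so the problem lies in $\mathcal Q(d,\kappa)$, with $h^*=r_jv_k$.

Consider the loss at this $h^*$. The levels $j'<j$ vanish by (a), and level $j$ equals $-\alpha r_j^3x_{jk}$ by (b). By (a), the remaining terms have total absolute value at most

$$\alpha r_j^2\Big(r_{J+1}+3\sqrt q\sum_{j'>j}r_{j'}\Big)=o(\alpha r_j^3).$$

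Therefore, uniformly in $j$ and $k$,

$$\sqrt{V^*}\le(1+o(1))\alpha r_j^3,\qquad\mathcal E(h)\ge\frac{\alpha r_j^3\tau}{\sqrt n}\quad\text{outside }W_{jk}.\tag{10}$$

**The first bound.** Put $\xi:=\sqrt{2\log(JM/\delta)}$ and $\xi':=\sqrt{2\log(1/\delta)}$. Let $C$ be attainable. We may assume $C\le\xi+\xi'=n^{o(1)}$. Fix $\varepsilon>0$ and take $\tau:=(1+\varepsilon)(C+1)$.

By (8) and (9), under $P_0$ the output lies in $\bigcup W_{jk}$ with probability at most $\delta$. Hence some event $A=\{\hat h\in W_{jk}\}$ satisfies

$$P_0(A)\le\frac{\delta}{JM}=e^{-\xi^2/2}.$$

By (8) and (10), under $P_{jk}$ every output outside $W_{jk}$ violates (5). Hence

$$P_{jk}(A^c)\le\delta=e^{-\xi'^2/2}.$$

The distance between these two distributions, in the sense of Lemma 11, is

$$D=\frac{\sqrt{1+\tau^2+\tau^2/q}}{1-\tau^2/n}\le(1+o(1))(\tau+1).$$

We show that $D>\xi+\xi'-4$ by the classical argument through an intermediate distribution [5]. Otherwise, since $\xi\ge2$, we can write $D=u+u'$ with $0\le u\le\xi-2$ and $0\le u'\le(\xi'-2)_+$. Let $R$ be the product distribution whose mean lies on the segment between the two means, at distance $u$ from $P_0$ and $u'$ from $P_{jk}$.

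If $R(A)\ge1/2$, Lemma 11 gives $P_0(A)>e^{-\xi^2/2}$, a contradiction. So $R(A^c)>1/2$. If $u'=0$, this contradicts $P_{jk}(A^c)\le\delta\le1/2$. If $u'>0$, Lemma 11 gives $P_{jk}(A^c)>e^{-\xi'^2/2}$, again a contradiction.

Since $\xi\to\infty$, we obtain $(1+\varepsilon)C\ge(1-o(1))(\xi+\xi')$. The first bound follows because $\varepsilon$ is arbitrary and $\log J\sim\log\log n$.

**The second bound.** The first bound tends to infinity, so we may assume that $d$ exceeds a large absolute constant. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ points $v\in\{\pm d^{-1/2}\}^d$ at mutual distance at least $1$. For $x\in\{\pm1\}^d$, let

$$\ell(h,x):=\frac12+\frac{\|h\|^2}{64\sqrt n}-\frac{\langle x,h\rangle}{8\sqrt d}.$$

With independent signs of mean $p=v\sqrt d/(4\sqrt n)$, we have $\mathcal E(h)=\|h-v\|^2/(64\sqrt n)$ and $V^*\le1/(64d)$.

Under uniform signs, some event $A=\{\|\hat h-v\|<1/2\}$ has probability at most $e^{-d/8}$. Lemma 11, with $t=2$ and $u^2\le d/8$, gives

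$$P_p(A)\le\tfrac14+e^{-d/16+\sqrt d}<\tfrac12.$$

Thus (5) requires $C/(8\sqrt d)+n^{-\beta}\ge1/256$. This gives $C\ge\sqrt d/33$ for large $n$. ∎

### A.5 Proof of Corollary 8

Apply Theorem 6 with fixed $\varepsilon$ and $i=\lceil\log_4\kappa\rceil$, which is at most $T$ for large $n$. Under (6), its remainder is $n^{-1+o(1)}\le n^{-1/2-\beta}$, and

$$\Gamma_i=\log\frac{\kappa^{d/2}\log n}{\delta}+O\big(d\log(1/\varepsilon)+\log(i+1)\big).$$

We have $\Lambda\to\infty$, $d\le\Lambda^2$, and $\log(i+1)=o(\Lambda^2)$. Hence $C_n^*=O(\Lambda)$. If $d=o(\Lambda^2)$, then $C_n^*\le(1+3\varepsilon+o(1))\Lambda$, where $\varepsilon$ is arbitrarily small.

Conversely, the sum of the two square roots in Theorem 7 is at least $\Lambda-\sqrt{d\log\kappa_0}$. This gives $C_n^*\ge(1-o(1))\Lambda$ when $d=o(\Lambda^2)$. Together with $C_n^*\ge\sqrt d/33$, it gives $C_n^*=\Omega(\Lambda)$ in all cases. ∎

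### A.6 Proof of Theorem 9

**Upper bound.** Fix $\varepsilon$ and $\beta'\in(\beta,1/2)$. Put $G:=\beta'\log n$ and $i:=\lceil\log_4\kappa\rceil$. Run Steps 1–3 with $\delta=1/n$, so that $\Gamma_i\sim\log n$ and $|\mathcal F_i|=O(\log n)$. Output a minimizer of $L_3(h)+s(h)\sqrt{2G/n'}$ over $\mathcal F_i$.

Failure of the event in Lemma 12 contributes at most $1/n$ to the expectation. On that event, condition on the first two blocks and define

$$Z_h:=\left(L^*(h)-L_3(h)-s(h)\sqrt{\frac{2G}{n'}}-\frac{G}{3n'}\right)_+.$$

Bennett's inequality gives $\Pr\big(Z_h>\sqrt{2t/n'}+t/(3n')\big)\le e^{-G-t}$ for $t\ge0$. Integrating yields $\mathrm E[Z_h]\le2e^{-G}/\sqrt{n'}$. By the choice of $\hat h$,

$$\mathcal E(\hat h)\le\mathcal E(g)+\big(L_3(g)-L^*(g)\big)+s(g)\sqrt{\frac{2G}{n'}}+\frac G{3n'}+\sum_{h\in\mathcal F_i}Z_h.$$

The second term has mean zero. Lemma 12 therefore gives

$$\mathrm E[\mathcal E(\hat h)]\le\Big((1+2\varepsilon)\sqrt{2\beta'}+\sqrt2\,\varepsilon+o(1)\Big)\sqrt{\frac{V^*\log n}{n}}+O\big(n^{-1/2-\beta'}\log n\big),$$

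uniformly over $\mathcal Q(d,\kappa)$. The remainder is $o(n^{-1/2-\beta})$. Now let $\varepsilon\downarrow0$ and $\beta'\downarrow\beta$.

**Lower bound.** Use the construction of Section A.4 with $J=1$ and $\tau=(1-\varepsilon)\sqrt{2\beta\log n}$, for a fixed $\varepsilon\in(0,1)$. Then (9) and (10) remain valid, and $\alpha r_2^3=n^{-o(1)}$. Suppose that $C$ is attainable in expectation, and let $A:=\{\hat h\in W_{11}\}$.

By (9) and Markov's inequality, $P_0(A)\le n^{-\beta+o(1)}$. Lemma 11, with $u=(1+o(1))\tau$ and $t=\sqrt\tau$, gives $P_{11}(A)\to0$. By (10), the guarantee under $P_{11}$ requires

$$(1-o(1))\alpha r_1^3\tau\le(1+o(1))C\alpha r_1^3+n^{-\beta}.$$

Hence $C\ge(1-o(1))\tau$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
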